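\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\title{Gaussian Fluctuations of MUSIC and g-MUSIC:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the central limit theorem of Schenck, Mestre and Pesavento for the MUSIC and g-MUSIC cost functions at finitely many directions, including the closed-form covariances. The snapshots are independent and complex Gaussian with bounded covariance, and their number grows in proportion to the number of sensors. The noise power and the relative dimension of the noise subspace do not vanish, the noise eigenvalue cluster is separated from the others, and the steering vectors satisfy a non-degeneracy condition that is weaker than the original one. A single integration by parts identity, applied twice, yields both the error bounds and the Gaussian limit. The only random matrix limit theorem that we import is the exact separation of eigenvalues.
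\end{abstract}

\begin{IEEEkeywords}
MUSIC, g-MUSIC, central limit theorem, random matrix theory, Stein--Haff identity, probability of resolution.
\end{IEEEkeywords}

\section{Introduction}

Subspace methods locate sources by minimizing a quadratic form in the eigenvectors of the sample covariance matrix $\hat R$. The standard example is Multiple Signal Classification (MUSIC) \cite{schmidt}. Its variant g-MUSIC \cite{ML} corrects the bias that appears when the number of sensors $M$ is comparable to the number of snapshots $N$. Whether either method resolves two close sources depends on the joint fluctuations of its cost function at a few directions. Schenck, Mestre and Pesavento \cite[Theorem 2]{SMP} proved a Central Limit Theorem (CLT) for these fluctuations and computed the covariances. Their proof rests on a supplement with ten further lemmas. These combine Gaussian integration by parts with the Nash--Poincar\'e inequality, with estimates of the bias, and with deterministic equivalents of products $Q(z_1)RQ(z_2)$, where $Q(z)=(\hat R-zI)^{-1}$ and $R$ is the true covariance.

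Related CLTs hold for more general distributions, with long proofs and different hypotheses. Bai, Miao and Pan \cite{BMP} impose an isotropy condition. Yang \cite{Yang} treats real data with regular spectral edges and $M/N$ away from one. The CLTs for spectral statistics in \cite{HYH,YZ} concern functions that are analytic around the whole spectrum. Vallet, Mestre and Loubaton \cite{VML} study subspace estimation with deterministic signals. We know of no proof of the theorem of \cite{SMP} other than the original one.

The objective of this article is to prove that theorem with much less work. Write $\hat R=YY^\He$. In \cite{SMP}, the integration by parts removes the left factor $Y$, and the product $Q(z_1)RQ(z_2)$ appears. We remove the right factor $Y^\He$. The product that appears is then
\begin{equation}\label{eq:key}
Q(z_1)\hat RQ(z_2)=\frac{z_1Q(z_1)-z_2Q(z_2)}{z_1-z_2},
\end{equation}
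which is linear in the resolvent and needs no separate analysis. The same choice brings out the random scalar on which g-MUSIC is built, so the two methods can be treated together.

The contributions are the following.
\begin{itemize}
\item We derive the CLT from one identity and two test functions. No Poincar\'e inequality, bias estimate or two-resolvent equivalent is needed.
\item We obtain both closed-form covariances from one residue formula.
\item We drop the hypothesis that the number of sources is proportional to $M$, and we weaken the non-degeneracy hypothesis. The other hypotheses of \cite{SMP} are kept.
\end{itemize}

The tools are not new. Lemma~\ref{lem:haff} is a complex form of the Stein--Haff identity \cite{Haff}. The differential equation for the characteristic function and the smooth cutoff are used in \cite{HKLNP,VML,SMP}. Bounding an error by testing it against itself, and closing the bound by continuity, are standard for local laws; see \cite{HKR}. Stark and D\"ornemann \cite{SD} use the same error matrix, the decomposition \eqref{eq:dec} and the identity \eqref{eq:key} to obtain deterministic equivalents. They prove bounds like those of Lemmas~\ref{lem:D} and~\ref{lem:delta} away from the positive axis, by leave-one-out arguments. The contour representations come from \cite{ML,Mestre1}. The series argument in Lemma~\ref{lem:low} and the use of the curve $\Sigma$ in Appendix~\ref{app:A} follow \cite{SMP}.

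Sections~\ref{sec:model}--\ref{sec:music} present the model, the quoted results and the estimators. Section~\ref{sec:main} states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:concl} concludes. The appendices evaluate the contour integrals.

\paragraph*{Notation}
The symbols $(\cdot)^*$, $(\cdot)^\Tr$ and $(\cdot)^\He$ denote conjugate, transpose and conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\Fr$. All statements refer to sufficiently large $M$. Constants $C$, and the word ``bounded'', are uniform in $M$ unless stated otherwise. Contours are counterclockwise, and \emph{the symbol $\oint$ includes the factor $1/(2\pi\jj)$}.

\section{Signal Model}\label{sec:model}

An array of $M$ sensors with unit-norm steering vector $a(\theta)$ records $N$ snapshots $y(1),\dots,y(N)$ of $K<M$ sources in white noise. Their covariance $R$ is the sum of a positive semidefinite matrix of rank $K$ and a multiple of the identity. We write
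\[
R=\sum_{m=1}^{\bar M}\gamma_mE_mE_m^\He,\qquad
\hat R=\frac1N\sum_{n=1}^Ny(n)y(n)^\He=\sum_{m=1}^M\hat\lambda_m\hat e_m\hat e_m^\He .
\]
Here $\gamma_1<\dots<\gamma_{\bar M}$ are the distinct eigenvalues of $R$, and $E_m$ has $K_m$ orthonormal columns. The noise subspace has dimension $K_1=M-K$. The sample eigenvalues satisfy $\hat\lambda_1\le\dots\le\hat\lambda_M$. All these quantities may vary with $M$.

\section{Random Matrix Theory Preliminaries}\label{sec:rmt}

\begin{assumption}\label{as:1}
$N=N(M)$ and $M/N\to c\in(0,\infty)$ as $M\to\infty$.
\end{assumption}
\begin{assumption}\label{as:2}
The snapshots are independent, zero-mean, circular complex Gaussian vectors with covariance $R$, and $\sup_M\|R\|<\infty$.
\end{assumption}

Define the rational functions
\[
b(w)=1-\frac1N\sum_{m}\frac{K_m\gamma_m}{\gamma_m-w},\qquad Z(w)=wb(w),\qquad
\Omega(v,w)=\frac1N\sum_m\frac{K_m\gamma_m^2}{(\gamma_m-v)(\gamma_m-w)} .
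\]
The function $b$ decreases between its poles, and its zeros satisfy $\mu_1<\gamma_1<\mu_2<\dots<\mu_{\bar M}<\gamma_{\bar M}$. Since
\begin{equation}\label{eq:Z}
Z(w)=w+\frac1N\tr R-\frac1N\tr[R^2(R-wI)^{-1}],
\end{equation}
we have $Z'(w)=1-\Omega(w,w)$ and
\begin{equation}\label{eq:Lambda}
\Lambda(v,w):=\frac{v-w}{Z(v)-Z(w)}=\frac1{1-\Omega(v,w)} .
\end{equation}

We use the classical description of the deterministic sample spectrum \cite{SC,Mestre1,Mestre2}. The real set $\{w:\Omega(w,w)>1\}$, with the poles included, is a union of intervals $(\omega_s^-,\omega_s^+)$, $s=1,\dots,S$, numbered from left to right. Put $x_s^\pm=Z(\omega_s^\pm)$ and $\mathcal S=\bigcup_s[x_s^-,x_s^+]\subset[0,\infty)$. For $z$ in the upper half-plane $\mathbb C^+$, let $\omega(z)$ be the unique solution of $Z(\omega)=z$ in $\mathbb C^+$. Then:
\begin{itemize}
\item $\omega$ extends holomorphically to $\mathbb C\setminus\mathcal S$, where $\omega(z^*)=\omega(z)^*$, $Z(\omega(z))=z$ and $\Omega(\omega(z),\omega(z)^*)<1$.
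\item $\omega$ has continuous boundary values $\omega(x)$ from $\mathbb C^+$. They satisfy $\omega(x_s^\pm)=\omega_s^\pm$, and $\omega(x)\in\mathbb C^+$ for $x_s^-<x<x_s^+$. The gap $(x_1^+,x_2^-)$ is mapped onto $(\omega_1^+,\omega_2^-)$.
\end{itemize}

\begin{lemma}\label{lem:omega}
Let $z\notin\mathcal S\cup\{0\}$ and $\lambda\in\{0,\gamma_1,\dots,\gamma_{\bar M}\}$. Then $|\omega(z)-z|\le C$ and $|\omega(z)-\lambda|\ge\operatorname{dist}(z,\mathcal S\cup\{0\})$. Moreover, $\omega(z)<0$ for $z<0$.
\end{lemma}
\begin{proof}
By \eqref{eq:Z}, the Cauchy--Schwarz inequality and $\Omega(\omega,\omega^*)<1$, we have $|\omega-z|\le N^{-1}\tr R+(N^{-1}\tr R^2)^{1/2}$. The function $1/(\lambda-\omega(z))$ maps $\mathbb C^+$ into itself and behaves like $-1/z$ at infinity. It is holomorphic off $\mathcal S\cup\{0\}$ and real on the rest of the real axis. It is therefore the Stieltjes transform of a probability measure on $\mathcal S\cup\{0\}$, which gives the other two claims.
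\end{proof}

\begin{theorem}[Exact separation \cite{BS98,BS99}]\label{thm:sep}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that $[x,x']\subset(0,\infty)$ lies in a fixed open interval disjoint from $\mathcal S$, and that $\omega(x)>0$, for all large $M$. Then, with probability tending to one, $\hat R$ has no eigenvalue in $[x,x']$, and it has as many eigenvalues above $x'$ as $R$ has above $\omega(x')$.
\end{theorem}

This is \cite[Theorems 1.1 and 1.2]{BS99}, where the companion Stieltjes transform is $-1/\omega$. That paper assumes that the spectral distribution of $R$ converges, and counts with the limit of $\omega$. The version above follows by passing to subsequences, since Lemma~\ref{lem:omega} keeps $\omega$ away from zero and from the spectrum of $R$.

\section{MUSIC and g-MUSIC Direction-of-Arrival Estimation}\label{sec:music}

Let $\hat b(z)=1-N^{-1}\sum_k\hat\lambda_k/(\hat\lambda_k-z)$. The $M$ solutions of $\hat b(z)=0$, counted with multiplicity as in \cite{SMP}, are defined by
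\begin{equation}\label{eq:prod}
\hat b(z)=\prod_{k=1}^M\frac{z-\hat\mu_k}{z-\hat\lambda_k},\qquad
0\le\hat\mu_1\le\hat\lambda_1\le\hat\mu_2\le\dots\le\hat\mu_M\le\hat\lambda_M .
\end{equation}
The interlacing holds because $\hat b$ is positive on $(-\infty,0)$ and decreases between its poles. The MUSIC and g-MUSIC cost functions are
\[
\hat\eta_{\rm c}(\theta)=\sum_{m\le K_1}|a(\theta)^\He\hat e_m|^2,\qquad
\hat\eta_{\rm g}(\theta)=\sum_{m=1}^M\phi(m)|a(\theta)^\He\hat e_m|^2,
\]
with weights
\[
\phi(m)=\begin{cases}1+\sum_{k>K_1}g_k(\hat\lambda_m),&m\le K_1,\\ -\sum_{k\le K_1}g_k(\hat\lambda_m),&m>K_1,\end{cases}
\qquad g_k(z)=\frac{\hat\lambda_k}{z-\hat\lambda_k}-\frac{\hat\mu_k}{z-\hat\mu_k}.
\]

\begin{assumption}\label{as:3}
We have $\inf_MK_1/M>0$ and $\inf_M\gamma_1>0$. For large $M$, $\gamma_1$ is the only eigenvalue of $R$ in $[\omega_1^-,\omega_1^+]$. There are fixed $\varrho$ and $\epsilon>0$ with $\sup_Mx_1^++\epsilon<\varrho<\inf_Mx_2^--\epsilon$.
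\end{assumption}

From now on we abbreviate $\gamma=\gamma_1$, $\mu=\mu_1$ and $\kappa=K_1\gamma/N$. The deterministic equivalents of the cost functions are
\[
\bar\eta_{\rm c}(\theta)=\sum_{m=1}^{\bar M}\psi(m)\|E_m^\He a(\theta)\|^2,\qquad
\bar\eta_{\rm g}(\theta)=\|E_1^\He a(\theta)\|^2,
\]
where
\begin{equation}\label{eq:psi}
\psi(m)=\frac{\gamma}{\gamma_m-\gamma}-\frac{\mu}{\gamma_m-\mu}\quad(m\ge2),\qquad
\psi(1)=1-\frac1{K_1}\sum_{m\ge2}K_m\psi(m).
\end{equation}

\section{Main Result: Asymptotic Fluctuations of the Two Cost Functions}\label{sec:main}

Fix $L$ directions $\bar\theta_1,\dots,\bar\theta_L$ and put $a_l=a(\bar\theta_l)$. For $\star\in\{{\rm c},{\rm g}\}$, let $\hat{\boldsymbol\eta}_\star$ and $\bar{\boldsymbol\eta}_\star$ collect the $L$ values of $\hat\eta_\star$ and $\bar\eta_\star$. The asymptotic covariance matrices are
\begin{equation}\label{eq:Gamma}
[\Gamma_\star]_{l,l'}=\sum_{r,k=1}^{\bar M}\xi_\star(r,k)\,(a_l^\He E_rE_r^\He a_{l'})(a_{l'}^\He E_kE_k^\He a_l).
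\end{equation}
To write the weights, suppress the indices $r,k$ in
\[
p(w)=\frac1{(\gamma_r-w)(\gamma_k-w)},
\]
and set
\[
\beta(w)=1-\frac1N\sum_{m\ge2}\frac{K_m\gamma_m}{\gamma_m-w},\qquad
\nu(w)=1-\frac1N\sum_{m\ge2}\frac{K_m\gamma_m^2}{(\gamma_m-\gamma)(\gamma_m-w)} .
\]
Then
\begin{align}
\xi_{\rm g}(r,k)&=-\frac N{K_1}\mathbf 1_{r=k=1}+\frac{2\gamma_r\gamma_k}\pi\int_{x_1^-}^{x_1^+}|p(\omega(x))\omega'(x)|^2\Ima\omega(x)\,\dd x,\label{eq:xig}\\
\frac{\xi_{\rm c}(r,k)}{\gamma_r\gamma_k}&=\Delta(r,k)+\frac2\pi\int_{x_1^-}^{x_1^+}\left|\frac{p(\omega(x))}{b(\omega(x))}\right|^2\Ima\omega(x)\,\dd x
+\frac{\mu^2p(\mu)^2}{Z'(\mu)}+\frac{2N\mu^2p(\mu)}{(M-N)\gamma_r\gamma_k}\mathbf 1_{M>N}.\label{eq:xic}
\end{align}
Here $\Delta(r,k)=0$ for $r,k\ge2$, and
\begin{align*}
\Delta(1,1)&=\frac1{\kappa^2}\left(-\frac N{K_1}\beta(\gamma)^2-\nu(\gamma)+\frac{2\mu}{\gamma}\nu(\mu)+\frac{2\mu}{\gamma-\mu}\beta(\gamma)\right),\\
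\Delta(1,k)=\Delta(k,1)&=\frac N{K_1}\left(-\frac1{(\gamma_k-\gamma)^2}+\frac{2\mu}{\gamma(\gamma_k-\gamma)(\gamma_k-\mu)}\right),\qquad k\ge2 .
\end{align*}
If $M=N$, then $\mu=0$ and the last two terms of \eqref{eq:xic} are read as zero.

These are the weights of \cite[Section V]{SMP}. There the last term of \eqref{eq:xic} is written as a sum of two terms. The two are equal, because $b(\mu)=0$ gives $N^{-1}\sum_mK_m/(\gamma_m-\mu)=(N-M)/(N\mu)$.

For $u\in\mathbb R^L$ put $B_u=\sum_lu_la_la_l^\He$, and let $\Pi=I-E_1E_1^\He$.

\begin{assumption}\label{as:4}
$\inf_M\min_{\|u\|=1}\|\Pi B_u\Pi\|_\Fr>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, for $\star\in\{{\rm c},{\rm g}\}$, the matrix $\Gamma_\star$ is positive definite and
\[
\sqrt N\,\Gamma_\star^{-1/2}(\hat{\boldsymbol\eta}_\star-\bar{\boldsymbol\eta}_\star)\xrightarrow{\mathcal D}\mathcal N(0,I_L).
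\]
\end{theorem}

\paragraph*{Remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2]{SMP}. That result assumes in addition that $\sup_MK_1/M<1$. In place of Assumption~\ref{as:4} it requires $\inf_M\sum_{m\ge2}\lambda_{\min}^2(S_m)>0$, where $[S_m]_{l,l'}=a_l^\He E_mE_m^\He a_{l'}$. This implies Assumption~\ref{as:4}, since with $U=\operatorname{diag}(u)$,
\[
\|\Pi B_u\Pi\|_\Fr^2\ge\sum_{m\ge2}\|E_m^\He B_uE_m\|_\Fr^2=\sum_{m\ge2}\tr[US_mUS_m]\ge\|u\|^2\sum_{m\ge2}\lambda_{\min}^2(S_m).
\]

\subsection{Probability of Resolution}

The resolution test in \cite{SMP} uses two source directions and their midpoint, with $u=(\frac12,\frac12,-1)^\Tr$. Let $F_{\mathcal N}$ be the standard normal distribution function. Under Assumptions~\ref{as:1}--\ref{as:4}, Theorem~\ref{thm:main} gives
\[
\Pr(u^\Tr\hat{\boldsymbol\eta}_\star<0)-F_{\mathcal N}\left(-\frac{\sqrt N\,u^\Tr\bar{\boldsymbol\eta}_\star}{(u^\Tr\Gamma_\star u)^{1/2}}\right)\to0 .
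\]
If these are the only two sources, each $S_m$ with $m\ge2$ is a $3\times3$ matrix of rank at most two, so the original non-degeneracy condition fails. Assumption~\ref{as:4} asks only that the three matrices $\Pi a_la_l^\He\Pi$ be uniformly linearly independent.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $z_0\ge\max(\epsilon,\,2\sup_MM\|R\|/N)$, and let $\mathcal C$ be the circle with diameter $[-z_0,\varrho]$. Let $\mathcal A\subset\mathcal A'$ be the closed annuli of points within distance $\epsilon/8$ and $\epsilon/4$ of $\mathcal C$. Define
\[
Q=(\hat R-zI)^{-1},\qquad \bar b=b(\omega)=\frac z\omega,\qquad G=(R-\omega I)^{-1},\qquad \bar Q=\frac{G}{\bar b}=(\bar bR-zI)^{-1},
\]
where $\omega=\omega(z)$. The two methods correspond to the weight functions
\[
h_{\rm c}=1,\qquad h_{\rm g}=\bar b\,\omega'=1-z\bar b'/\bar b .
\]
By Lemma~\ref{lem:omega}, the quantities $\omega^{\pm1}$, $\bar b^{\pm1}$, $\|G\|$ and $\|\bar Q\|$ are bounded on $\mathcal A'$. By Cauchy's estimate, $h_{\rm g}$ is bounded on $\mathcal A$.

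By Assumption~\ref{as:3} and Theorem~\ref{thm:sep}, the event
\[
\mathcal E=\{\hat\lambda_{K_1}<\varrho-\epsilon,\ \hat\lambda_{K_1+1}>\varrho+\epsilon\}
\]
has probability tending to one.

\subsection{Contour Representation of the Cost Functions}

The map $\omega$ is injective and preserves each half-plane. Hence $\mathcal C_\omega=\omega(\mathcal C)$ is a simple counterclockwise contour, which meets the real axis only at $\omega(-z_0)<0$ and $\omega(\varrho)\in(\gamma_1,\gamma_2)$. At both points $b=z/\omega$ is positive, so $\omega(-z_0)<\mu_1$ and $\omega(\varrho)<\mu_2$. Among the zeros and poles of $Z$, the contour $\mathcal C_\omega$ therefore encloses exactly $0$, $\mu$ and $\gamma$.

The substitution $w=\omega(z)$ turns $h_\star\,\dd z/\bar b$ into $H_\star(w)\,\dd w$, where
\begin{equation}\label{eq:H}
H_{\rm g}=1,\qquad H_{\rm c}(w)=\frac{Z'(w)}{b(w)}=1+\frac{wb'(w)}{b(w)}=1+\sum_m\left(\frac{\mu_m}{w-\mu_m}-\frac{\gamma_m}{w-\gamma_m}\right).
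\end{equation}

\begin{lemma}\label{lem:contour}
Let $a=a(\theta)$, $\hat h_{\rm c}=1$ and $\hat h_{\rm g}=1-z\hat b'/\hat b$. On the event $\mathcal E\cap\{\hat b(\varrho)>0\}$,
\[
\hat\eta_\star(\theta)=-\oint_{\mathcal C}\hat h_\star\,a^\He Qa\,\dd z,\qquad
\bar\eta_\star(\theta)=-\oint_{\mathcal C}h_\star\,a^\He\bar Qa\,\dd z .
\]
\end{lemma}
\begin{proof}
For $\hat\eta_{\rm c}$ this is Cauchy's formula. For $\hat\eta_{\rm g}$, evaluate \eqref{eq:prod} at $\varrho$. By interlacing, every factor with $k\ne K_1+1$ is positive. The remaining factor is then positive too, so $\hat\mu_{K_1+1}>\varrho$. Thus $\mathcal C$ encloses $\hat\lambda_k$ and $\hat\mu_k$ exactly when $k\le K_1$. Also by \eqref{eq:prod},
\[
\hat h_{\rm g}=\Big(1+\sum_{k>K_1}g_k\Big)+\sum_{k\le K_1}g_k .
\]
The first part is holomorphic inside $\mathcal C$. The second is holomorphic outside and vanishes at infinity. Hence $\oint_{\mathcal C}\hat h_{\rm g}(z)(z-\hat\lambda_m)^{-1}\dd z=\phi(m)$.

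The second integral of the lemma equals $\sum_m\|E_m^\He a\|^2\oint_{\mathcal C_\omega}H_\star(w)(w-\gamma_m)^{-1}\dd w$. For g-MUSIC the coefficients are $\mathbf 1_{m=1}$. For MUSIC and $m\ge2$, the residues at $\gamma$ and $\mu$ add up to $\psi(m)$. For $m=1$, use $b(w)=\kappa/(w-\gamma)+\beta(w)$ to expand
\begin{equation}\label{eq:Hexp}
H_{\rm c}(\gamma+s)=-\frac\gamma s\left(1-\frac{\beta(\gamma)}{\kappa}s+O(s^2)\right).
\end{equation}
Since $\kappa=(\gamma-\mu)\beta(\mu)$, the two residues add up to
\[
\frac{\mu}{\mu-\gamma}+\frac{\gamma\beta(\gamma)}\kappa=1+\frac\gamma\kappa\big(\beta(\gamma)-\beta(\mu)\big)=\psi(1).\qedhere
\]
\end{proof}

\subsection{The Integration by Parts Identity}

For a complex-valued $C^1$ function $F$ of a Hermitian matrix, define $\nabla F$ by $\dd F=\tr[\nabla F\,\dd\hat R]$. Then $\nabla(F^*)=(\nabla F)^\He$.

Choose a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[\varrho-\epsilon,\varrho+\epsilon]$ and equals one on $[\varrho-\epsilon/2,\varrho+\epsilon/2]$. Define the $C^1$ cutoff
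\[
\chi=\big(1-\tr\zeta^2(\hat R)\big)_+^2 .
\]
It equals one on $\mathcal E$. Its gradient is $-4(1-\tr\zeta^2(\hat R))_+\,\zeta(\hat R)\zeta'(\hat R)$, so $\|\nabla\chi\|_\Fr\le4\sup|\zeta'|$. On the support of $\chi$ we have $\|Q\|\le4/\epsilon$ throughout $\mathcal A'$. The matrix $Q\hat R=I+zQ$ and the scalar $\hat b=1-M/N-zN^{-1}\tr Q$ are then bounded as well. In this subsection and the next, all pathwise statements refer to the support of $\chi$, and products with $\chi$ are extended by zero.

The proof is organized around the error matrix
\begin{equation}\label{eq:D}
D(z)=Q\hat R-\hat b\,QR=I-Q(\hat bR-zI).
\end{equation}

\begin{lemma}\label{lem:haff}
Let $F=\chi F_0$, where $F_0$ is $C^1$ near the support of $\chi$. Suppose that, for each fixed $M$, $F_0$ and $\nabla F_0$ are bounded on that support. Then, for $z\in\mathcal A'$,
\begin{equation}\label{eq:haff}
\E[FD]=\frac1N\E[Q\hat R\,\nabla F\,R].
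\end{equation}
\end{lemma}
\begin{proof}
Let $y_n=y(n)/\sqrt N$, with entries $y_{in}$, and let $\iota_i$ be the standard basis vectors. Gaussian integration by parts, with Wirtinger derivatives, gives
\[
\E[FQy_ny_n^\He]=\frac1N\sum_i\E\left[\frac{\partial(FQy_n)}{\partial y_{in}}\right]\iota_i^\Tr R .
\]
Since $\partial\hat R/\partial y_{in}=\iota_iy_n^\He$, the derivative equals $F(1-y_n^\He Qy_n)Q\iota_i+Qy_ny_n^\He\nabla F\,\iota_i$. Sum over $i$ and $n$, and use $N^{-1}\sum_n(1-y_n^\He Qy_n)=\hat b$.
\end{proof}

The first application of \eqref{eq:haff} bounds $D$. For a random function $X$ on $\mathcal A$, we write $X=\mathcal O(\varepsilon)$ if $\E[\chi^2\sup_{\mathcal A}|X|^2]\le C\varepsilon^2$.

\begin{lemma}\label{lem:D}
Let $B(z)$ be a deterministic matrix that is holomorphic on $\mathcal A'$, with $\|B\|_\Fr\le\vartheta$ there. Then $\tr[BD]=\mathcal O(\vartheta N^{-1/2})$.
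\end{lemma}
\begin{proof}
Fix $z\in\mathcal A'$, and put $X=\tr[BD]$ and $\sigma^2=\E[\chi^2|X|^2]$. From \eqref{eq:D} and $\nabla\hat b=zQ^2/N$,
\[
\nabla X=Q(\hat bR-zI)BQ-\frac zN\tr[BQR]\,Q^2 .
\]
As $|\tr[BQR]|\le C\sqrt N\vartheta$ and $\|Q^2\|_\Fr\le C\sqrt N$, we get $\|\nabla X\|_\Fr\le C\vartheta$. Now take $F=\chi^2X^*$ in \eqref{eq:haff}:
\[
\sigma^2=\frac1N\E\tr[BQ\hat R\,\nabla F\,R]\le\frac{C\vartheta}N\,\E\|\nabla F\|_\Fr\le\frac{C\vartheta}N(\vartheta+\sigma).
\]
Hence $\sigma\le C\vartheta N^{-1/2}$. Finally, $X$ is holomorphic, so $\sup_{\mathcal A}|X|^2$ is at most a constant times the area integral of $|X|^2$ over $\mathcal A'$.
\end{proof}

To pass from $D$ to $Q$, put $\delta=\hat b-\bar b$. Multiplying \eqref{eq:D} by $\bar Q$ on the right gives
\begin{equation}\label{eq:dec}
Q-\bar Q=-D\bar Q-\delta\,QR\bar Q .
\end{equation}

\begin{lemma}\label{lem:delta}
We have $\delta=\mathcal O(N^{-1})$. If $B$ is a deterministic matrix of bounded norm and rank at most $L$, then
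\begin{equation}\label{eq:iso}
\tr[B(Q-\bar Q)]=-\tr[BD\bar Q]+\mathcal O(N^{-1})=\mathcal O(N^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau=N^{-1}\sup_{\mathcal A}(|\tr[D\bar Q]|+|\tr[D\bar QR\bar Q]|)$. Lemma~\ref{lem:D} gives $\tau=\mathcal O(N^{-1})$. We show that $|\delta|\le C\tau$ on $\mathcal A$.

Since $\bar b=1-M/N-zN^{-1}\tr\bar Q$, we have $\delta=-zN^{-1}\tr[Q-\bar Q]$. By \eqref{eq:dec},
\begin{equation}\label{eq:self}
\delta\left(1-\frac zN\tr[QR\bar Q]\right)=\frac zN\tr[D\bar Q].
\end{equation}
Again by \eqref{eq:dec}, the bracket differs by at most $C(\tau+|\delta|)$ from
\[
1-\frac zN\tr[\bar QR\bar Q]=\frac{Z'(\omega)}{\bar b}=\frac1{h_{\rm g}} .
\]
Both $h_{\rm g}$ and $\delta$ are bounded. Hence there is a constant $C_0\ge2z_0$ such that
\begin{equation}\label{eq:quad}
|\delta|\le C_0(\tau+|\delta|^2)\quad\text{on }\mathcal A .
\end{equation}
At $z=-z_0$ we have $\|Q\|\le1/z_0$, and $\|z\bar Q\|=\|\omega G\|\le1$ because $\omega<0$. By the choice of $z_0$, the bracket in \eqref{eq:self} is at least $1/2$ there. Thus $|\delta(-z_0)|\le C_0\tau$.

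Suppose that $\tau<1/(4C_0^2)$. Then $|\delta(-z_0)|<1/(2C_0)$, and \eqref{eq:quad} excludes the value $|\delta|=1/(2C_0)$. Since $\mathcal A$ is connected, $|\delta|<1/(2C_0)$ throughout, and \eqref{eq:quad} gives $|\delta|\le2C_0\tau$. If instead $\tau\ge1/(4C_0^2)$, then $|\delta|\le C\tau$ because $\delta$ is bounded.

This proves $\delta=\mathcal O(N^{-1})$. Equation \eqref{eq:iso} now follows from \eqref{eq:dec} and Lemma~\ref{lem:D}.
\end{proof}

\subsection{Asymptotic Fluctuations}

Fix a method and drop the subscript $\star$. Put $\Phi=Hp$ and define
\begin{equation}\label{eq:xi}
\xi(r,k)=\gamma_r\gamma_k\oint_{\mathcal C_\omega}\oint_{\mathcal C_\omega}\Phi(v)\Phi(w)\Lambda(v,w)\,\dd w\,\dd v .
\end{equation}
The appendices show that these numbers are the weights \eqref{eq:xig} and \eqref{eq:xic}. Expanding \eqref{eq:Gamma} gives
\begin{equation}\label{eq:qf}
u^\Tr\Gamma u=\sum_{r,k}\xi(r,k)\|E_r^\He B_uE_k\|_\Fr^2 .
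\end{equation}
The second application of \eqref{eq:haff} gives the Gaussian limit.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:1}--\ref{as: 3} hold, and let $u=u(M)\in\mathbb R^L$ be deterministic and bounded. Put
\[
T=-\sqrt N\oint_{\mathcal C}h\tr[B_u(Q-\bar Q)]\,\dd z,\qquad f(t)=\E[\chi e^{\jj tT}].
\]
Then $T$ is real, and $f(t)-\exp(-t^2u^\Tr\Gamma u/2)\to0$ for every real $t$.
\end{theorem}
\begin{proof}
Write $B=B_u$. The variable $T$ is real because $B$ is Hermitian and $\mathcal C$ and $h$ are symmetric under conjugation. Let $F=\chi e^{\jj tT}$, with $t$ in a fixed bounded interval. By \eqref{eq:iso} and then \eqref{eq:haff},
\begin{align*}
f'(t)=\jj\,\E[FT]&=\jj\sqrt N\oint_{\mathcal C}h\,\E\big[F\tr[BD\bar Q]\big]\dd z+O(N^{-1/2})\\
&=\frac{\jj}{\sqrt N}\oint_{\mathcal C}h\,\E\tr[BQ\hat R\,\nabla F\,R\bar Q]\,\dd z+O(N^{-1/2}).
\end{align*}
Let $\mathcal C'$ be the outer boundary circle of $\mathcal A$. Then
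\[
\nabla F=e^{\jj tT}\nabla\chi+\jj tF\,\nabla T,\qquad \nabla T=\sqrt N\oint_{\mathcal C'}h\,QBQ\,\dd z .
\]
The term with $\nabla\chi$ contributes $O(N^{-1/2})$, since $\|\nabla\chi\|_\Fr$ and $\|B\|_\Fr$ are bounded. Let subscripts $1$ and $2$ denote evaluation at $z_1\in\mathcal C$ and $z_2\in\mathcal C'$. We obtain $f'(t)=-t\,\E[FV]+O(N^{-1/2})$, where
\[
V=\oint_{\mathcal C}\oint_{\mathcal C'}h_1h_2\sum_{l,l'}u_lu_{l'}\,(a_l^\He Q_1\hat RQ_2a_{l'})(a_{l'}^\He Q_2R\bar Q_1a_l)\,\dd z_2\,\dd z_1 .
\]
By \eqref{eq:key}, each of the two bounded factors in parentheses is linear in the random resolvent, and $|z_1-z_2|\ge\epsilon/8$. For fixed $z_1,z_2$, \eqref{eq:iso} therefore lets us replace $Q$ by $\bar Q$ in both factors, with an error of order $N^{-1/2}$ in $\E[\chi|\cdot|]$. The replacements are
\[
\frac{z_1\bar Q_1-z_2\bar Q_2}{z_1-z_2}=\frac{\omega_1G_1-\omega_2G_2}{z_1-z_2}=\Lambda(\omega_1,\omega_2)\,G_1RG_2,\qquad
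\bar Q_2R\bar Q_1=\frac{G_1RG_2}{\bar b_1\bar b_2}.
\]
The resulting deterministic integral $\bar V$ is bounded. Its integrand is holomorphic across $z_1=z_2$, so $\mathcal C'$ can be moved back to $\mathcal C$. Inserting the eigendecomposition of $R$ and substituting $v=\omega_1$, $w=\omega_2$ gives $\bar V=u^\Tr\Gamma u$, by \eqref{eq:xi} and \eqref{eq:qf}. Thus
\[
f'(t)=-t\bar Vf(t)+O(N^{-1/2}),\qquad f(0)=\E\chi\to1 .
\]
Integrating the derivative of $e^{t^2\bar V/2}f(t)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:low}
Under Assumptions~\ref{as:1}--\ref{as:4}, $\lambda_{\min}(\Gamma)$ is bounded away from zero.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $|\Omega(v,w)|<1$ on $\mathcal C_\omega\times\mathcal C_\omega$. Hence $\Lambda=\sum_{n\ge0}\Omega^n$, uniformly for each $M$. Each power $\Omega^n$ is a finite sum of products $q(v)q(w)$, where $q$ is rational with real coefficients. So \eqref{eq:xi} is a sum of squares of real numbers. Keeping two of them,
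\[
\frac{\xi(r,k)}{\gamma_r\gamma_k}\ge\left(\oint_{\mathcal C_\omega}\Phi\,\dd w\right)^2+\kappa\gamma\left(\oint_{\mathcal C_\omega}\frac{\Phi\,\dd w}{w-\gamma}\right)^2\ge0 .
\]
Let $r,k\ge2$. Then $p$ is positive and increasing on $(-\infty,\gamma]$, and $\gamma_r\gamma_kp(\gamma)^2\ge\|R\|^{-2}$. For g-MUSIC, the second integral equals $p(\gamma)$. For MUSIC, the first equals $\mu p(\mu)-\gamma p(\gamma)$, whose modulus is at least $\min(\gamma,\gamma-\mu)\,p(\gamma)$. Moreover $\gamma-\mu=\kappa/\beta(\mu)\ge\kappa$. In both cases $\xi(r,k)\ge\min(\gamma,\kappa)^2/\|R\|^2$, and \eqref{eq:qf} gives
\[
u^\Tr\Gamma u\ge\frac{\min(\gamma,\kappa)^2}{\|R\|^2}\|\Pi B_u\Pi\|_\Fr^2 .
\]
The matrix $\Gamma$ is real symmetric, since $\xi(r,k)=\xi(k,r)$ is real. Assumptions~\ref{as:1}--\ref{as:4} now give the claim.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Fix $u_0\in\mathbb R^L$ and put $u=\Gamma^{-1/2}u_0$. This vector is bounded by Lemma~\ref{lem:low}, and $u^\Tr\Gamma u=\|u_0\|^2$.

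By Lemma~\ref{lem:delta}, the event $\mathcal E\cap\{\sup_{\mathcal A}|\delta|\le N^{-3/4}\}$ has probability tending to one. On this event $\chi=1$. Also $\hat b(\varrho)>0$, because $\bar b(\varrho)\ge\varrho/\|R\|$. By Cauchy's estimate for $\delta'$, we have $\hat h-h=O(N^{-3/4})$ on $\mathcal C$. Lemma~\ref{lem:contour} then gives
\[
\sqrt N\,u_0^\Tr\Gamma^{-1/2}(\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta})=T+O(N^{-1/4}).
\]
By Theorem~\ref{thm:clt}, the left-hand side converges in distribution to $\mathcal N(0,\|u_0\|^2)$. The Cram\'er--Wold device completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:1}--\ref{as:4}, the joint Gaussian fluctuations of the MUSIC cost function, and those of the g-MUSIC cost function, follow from exact separation and the identity \eqref{eq:haff}. Testing the identity against the error gives all the required estimates. Testing it against an exponential gives the limit law, and \eqref{eq:key} identifies the covariance by algebra alone.

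\appendices

\section{Reduction of the Asymptotic Covariance to a Real Integral}\label{app:A}

Fix $r$ and $k$. Inside $\mathcal C_\omega$, the function $\Phi=Hp$ can have poles only at $\gamma$ and $\mu$. By \eqref{eq:H}, the pole at $\mu$ is at most simple. Its residue is $\alpha=\mu p(\mu)$ for MUSIC and $\alpha=0$ for g-MUSIC. When $\alpha=0$, which includes the case $M=N$, all terms containing $\alpha$ below are omitted. Define
\[
J(v)=\oint_{\mathcal C_\omega}\Phi(w)\Lambda(v,w)\,\dd w,\qquad
P(v)=\Res_{w=\gamma}\Phi(w)\Lambda(v,w),\qquad P_+(v)=P(v)+\alpha\Lambda(v,\mu).
\]
The explicit formulas in Appendix~\ref{app:B} show that $P$ is holomorphic inside $\mathcal C_\omega$.

\begin{lemma}\label{lem:res}
For both methods,
\begin{equation}\label{eq:res}
\frac{\xi(r,k)}{\gamma_r\gamma_k}=\frac2\pi\int_{x_1^-}^{x_1^+}|\Phi(\omega(x))\omega'(x)|^2\Ima\omega(x)\,\dd x
+\Res_\gamma(\Phi P)+2\alpha P(\mu)+\frac{\alpha^2}{Z'(\mu)}+\frac{2N\mu\alpha\Phi(0)}{M-N}\mathbf 1_{M>N}.
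\end{equation}
\end{lemma}
\begin{proof}
The left-hand side is $\oint_{\mathcal C_\omega}\Phi J\,\dd v$. Shrink $\mathcal C$ onto the two sides of $[x_1^-,x_1^+]$. Its image moves from $\mathcal C_\omega$ to the closed, piecewise smooth curve
\[
\Sigma=\{\omega(x),\ \omega(x)^*:\ x_1^-\le x\le x_1^+\}.
\]
During this deformation $\Omega(v,v^*)\le1$. Hence $|\Omega(v,w)|<1$ for $w\in\mathcal C_\omega$, and no singularity of $J$ is crossed.

The real points enclosed by $\Sigma$ form the interval $(\omega_1^-,\omega_1^+)$. Apart from $\gamma$, they are the real points inside $\mathcal C_\omega$ at which $Z'<0$. Now $Z'(0)=1-M/N$ and $Z'(\mu)=\mu b'(\mu)$, where $b'(\mu)<0$ and $\mu$ has the sign of $b(0)=1-M/N$. So $\Sigma$ encloses $\mu$ but not $0$ if $M<N$, and $0$ but not $\mu$ if $M>N$. Therefore
\begin{equation}\label{eq:shrink}
\oint_{\mathcal C_\omega}\Phi J\,\dd v=\oint_\Sigma\Phi J\,\dd v+\alpha J(\mu)\mathbf 1_{M>N}.
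\end{equation}

Let $v\in\Sigma$ be non-real, and put $x=Z(v)$. As $w$ runs along $\mathcal C_\omega$, the point $Z(w)$ winds once around $x$. Since $Z$ has one pole inside $\mathcal C_\omega$, the function $Z(w)-x$ has exactly two zeros there, namely $v$ and $v^*$. The singularity of $\Lambda(v,\cdot)$ at $v$ is removable, so
\[
J(v)=P_+(v)+(v^*-v)\frac{\Phi(v^*)}{Z'(v^*)} .
\]
Insert the last term into $\oint_\Sigma\Phi J\,\dd v$ and use $\dd v=\dd x/Z'(v)$. Each half of $\Sigma$ contributes $\pi^{-1}\int_{x_1^-}^{x_1^+}|\Phi(\omega)\omega'|^2\Ima\omega\,\dd x$. This gives the integral in \eqref{eq:res}.

It remains to evaluate $\oint_\Sigma\Phi P_+\,\dd v+\alpha J(\mu)\mathbf 1_{M>N}$. Inside $\mathcal C_\omega$, the function $\Lambda(v,\mu)=(v-\mu)/Z(v)$ has a single pole. It lies at $0$ and has residue $N\mu/(M-N)$. Put $\alpha_0=\alpha\Phi(0)N\mu/(M-N)$. By the symmetry of $\Lambda$, the residue of $\Phi P_+$ at $\gamma$ is $\Res_\gamma(\Phi P)+\alpha P(\mu)$.
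\begin{itemize}
\item If $M<N$, the only other residue inside $\Sigma$ is $\alpha P_+(\mu)$, at $\mu$.
\item If $M>N$, the only other residue inside $\Sigma$ is $\alpha_0$, at $0$. In addition, $\alpha J(\mu)=\alpha P_+(\mu)+\alpha_0$.
\end{itemize}
Since $P_+(\mu)=P(\mu)+\alpha/Z'(\mu)$, both cases give \eqref{eq:res}.
\end{proof}

\section{Determination of the Weights for g-MUSIC and MUSIC}\label{app:B}

Put $t=v-\gamma$ and $s=w-\gamma$. As $s\to0$, we have $1-\Omega(v,w)=-\kappa\gamma/(ts)+\nu(v)+O(s)$, so
\begin{equation}\label{eq:Lexp}
\Lambda(v,w)=-\frac{ts}{\kappa\gamma}\left(1+\frac{t\,\nu(v)}{\kappa\gamma}s+O(s^2)\right).
\end{equation}

For g-MUSIC, $\Phi=p$ and $\alpha=0$. By \eqref{eq:Lexp}, $P(v)=-t(\kappa\gamma)^{-1}\mathbf 1_{r=k=1}$. Hence $\Res_\gamma(\Phi P)=-(\kappa\gamma)^{-1}\mathbf 1_{r=k=1}$. As $\gamma/\kappa=N/K_1$, formula \eqref{eq:res} becomes \eqref{eq:xig}.

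For MUSIC, $\Phi(\omega)\omega'=p(\omega)/b(\omega)$ and $\alpha=\mu p(\mu)$. If $M>N$, then also $\Phi(0)=1/(\gamma_r\gamma_k)$. So \eqref{eq:res} is \eqref{eq:xic}, provided that $\Res_\gamma(\Phi P)+2\alpha P(\mu)=\Delta(r,k)$. By \eqref{eq:Hexp} and \eqref{eq:Lexp},
\[
H_{\rm c}(w)\Lambda(v,w)=\frac t\kappa+\frac t{\kappa^2}\left(\frac{t\,\nu(v)}\gamma-\beta(\gamma)\right)s+O(s^2).
\]
There are three cases, up to exchanging $r$ and $k$.
\begin{itemize}
\item If $r,k\ge2$, then $p$ is regular at $\gamma$ and $P=0$.
\item If $r=1<k$, then $p(w)=-1/(s(\gamma_k-w))$ and $P(v)=-t/(\kappa(\gamma_k-\gamma))$. Using \eqref{eq:Hexp},
\[
\Res_\gamma(\Phi P)=-\frac{\gamma}{\kappa(\gamma_k-\gamma)^2},\qquad
\alpha P(\mu)=\frac{\mu}{\kappa(\gamma_k-\gamma)(\gamma_k-\mu)} .
\]
\item If $r=k=1$, then $p(w)=s^{-2}$ and $P(v)=t\kappa^{-2}(t\nu(v)/\gamma-\beta(\gamma))$. Using \eqref{eq:Hexp},
\[
\Res_\gamma(\Phi P)=-\frac1{\kappa^2}\left(\frac\gamma\kappa\beta(\gamma)^2+\nu(\gamma)\right),\qquad
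\alpha P(\mu)=\frac\mu{\kappa^2}\left(\frac{\nu(\mu)}\gamma+\frac{\beta(\gamma)}{\gamma-\mu}\right).
\]
\end{itemize}
In each case $\Res_\gamma(\Phi P)+2\alpha P(\mu)=\Delta(r,k)$, as required.

\end{document}
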